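# A Short Proof of Consistency for Reweighted Covariance Change Point Estimation in High-Dimensional Settings

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the consistency theorem of Xu, Shu, Chen and Yang for their reweighted CUSUM-type estimator of a covariance change point. The observations are independent with uniformly sub-Gaussian coordinates, and the change occurs at a fixed fraction of the sample inside the search window. The weights may depend on the data. As in the original theorem, they are sign-aligned with the change and supported on entries that change by at least a constant times $\sqrt{\tau/n}$, for a deterministic $\tau$. The proof combines Bernstein's inequality, a sample variance identity and the triangle inequality. It bounds the probability of a relative error of at least $\epsilon$ by $10p^2n\,e^{-\beta_1\epsilon^2\tau}$, where $\beta_1>0$ is a constant. This implies the original four-term bound, and gives consistency whenever $\tau/\log(pn)\to\infty$.

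*Key words and phrases:* Bernstein's inequality; Covariance change point detection; High-dimensional data; Reweighting; Seminorm.

## 1. Introduction

Locating a structural break in a sequence of observations is a classical statistical problem, going back to Page (1954). When the break affects a covariance matrix, there are $p(p+1)/2$ entries to monitor, and many of them may carry no signal. Aue et al. (2009) studied CUSUM statistics for this problem in fixed dimension, and Wang et al. (2021) analyzed binary segmentation methods in growing dimension.

Dette et al. (2022) proposed to screen the entries first and then maximize a U-statistic built from those retained. Xu et al. (in press) inserted a weight matrix, the sum of a diagonal and a rank-one matrix, into a statistic of this kind. Their main result, Theorem 1, is an exponential error bound for the resulting estimator. The only earlier proof of it that we know is in their supplement. We have seen only the opening of that supplement, so we make no step-by-step comparison, and we use none of its results.

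The obstacles to a short proof are visible in the statistic. It is a fourfold sum, centering by the sample mean makes its summands dependent, and its weights may be functions of the same data. We avoid these obstacles through two observations. First, the statistic is a squared seminorm of a difference of means, minus a nonnegative correction that a crude sum of squares controls. Second, after the weight matrix is divided by the sum of its absolute entries, the seminorm is dominated by the maximum norm. One event, which does not involve the weights, therefore controls every weight matrix at once. The proof needs no moment calculation or concentration inequality for U-statistics, no screening result, and no separate analysis of the diagonal and rank-one parts.

The ingredients have clear precedents. Estimation through random seminorms is due to Dümbgen (1991). Our final comparison is the triangle inequality argument of Ben Hariz et al. (2007, (4.6)–(4.7)), who also consider seminorms dominated by a supremum norm. Their theorems give rates in probability for statistics without the deleted diagonal or the sample centering present here. Arguing deterministically on one concentration event is standard; see Fryzlewicz (2014) and Wang et al. (2021). The variance identity is the familiar link between the two-sample statistics of Bai and Saranadasa (1996) and Chen and Qin (2010), and Dette et al. (2022, Section 2.2) note that the deleted terms are of smaller order. Our contribution is the reduction of the theorem of Xu et al. to these elementary steps.

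Section 2 recalls the model and the estimator, Section 3 states the results, and Section 4 concludes. Complete proofs are in the Supplementary Material that follows Section 4.

**Notations.** We write $\operatorname{vech}(H)$ for the vector of lower triangular entries of a symmetric matrix $H$, and identify its index $h$ with the corresponding position $(a,b)$. Let $(k)_2=k(k-1)$ and $\|x\|_\infty=\max_h|x_h|$. For a symmetric positive semidefinite matrix $W$, put

$$\langle x,y\rangle_W=x^\top Wy,\qquad \|x\|_W=\langle x,x\rangle_W^{1/2},\qquad |W|_1=\sum_{g,h}|W_{gh}|.$$

The function $\|\cdot\|_W$ is a seminorm.

## 2. Methodology

Let $X_i=\mu+Z_i$, $i=1,\dots,n$, be independent random vectors in $\mathbb R^p$ with $\mathbb EZ_i=0$. Their covariance matrix is $\Sigma_1$ for $i\le k_0$ and $\Sigma_2\ne\Sigma_1$ for $i>k_0$, where $k_0=\lfloor r_0n\rfloor$ and $r_0$ is fixed. Define

$$\Delta=\operatorname{vech}(\Sigma_1-\Sigma_2),\qquad \dot X_i=X_i-\bar X=Z_i-\bar Z,\qquad Y_i=\operatorname{vech}(\dot X_i\dot X_i^\top),$$

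where bars denote averages over the full sample.

### 2.1 Change point detection

The statistic of Xu et al. is

$$T_W(k)=\frac1{(k)_2(n-k)_2}\sum_{i\ne i'\le k}\ \sum_{j\ne j'>k}\langle Y_i-Y_j,\;Y_{i'}-Y_{j'}\rangle_W. \tag{2.1}$$

Fix trimming constants $0<\alpha_1<\alpha_2<1$. Let $\mathcal K$ be the set of integers in $[\alpha_1n,\alpha_2n]$, and let $\theta=\min(\alpha_1,1-\alpha_2)$. The estimator is any maximizer

$$\hat k_0\in\operatorname*{arg\,max}_{k\in\mathcal K}T_W(k). \tag{2.2}$$

For it to be defined, $\mathcal K$ must be nonempty and contained in $[2,n-2]$. We assume this throughout, and we also assume $\alpha_1\le r_0\le\alpha_2$.

**Remark 1.** The condition $\alpha_1\le r_0\le\alpha_2$ is implicit in Xu et al. Without it, $k/k_0$ stays away from $1$ uniformly over $k\in\mathcal K$ for large $n$, and consistency is impossible.

### 2.2 The weights

Given deterministic $\tau=\tau_n>0$ and a constant $c_0>0$, let

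$$\mathcal P=\{h:|\Delta_h|\ge c_0\sqrt{\tau/n}\}.$$

The weights in the theorem of Xu et al. have the form

$$W=\operatorname{diag}(\gamma)+\delta\delta^\top,\qquad
\begin{cases}\gamma_h>0\ \text{ for }h\in J_1, & \gamma_h=0\ \text{ otherwise},\\ \delta_h\Delta_h>0\ \text{ for }h\in J_2, & \delta_h=0\ \text{ otherwise},\end{cases} \tag{2.3}$$

with $J_1,J_2$ nonempty subsets of $\mathcal P$. The sets and the sizes of the weights may depend on the data in any way.

## 3. Asymptotic Properties

We use the distributional condition of Xu et al., their Assumption 1(a).

**Assumption 1.** *There are positive constants $C_1,C_2,M$ such that $\mathbb P(|X_{ia}|>x)\le C_1e^{-C_2x^2}$ for all $i,a$ and $x>0$, and all entries of $\Sigma_1$ and $\Sigma_2$ are at most $M$ in absolute value.*

Their Assumption 1(b) requires every nonzero entry of $\Delta$ to be large. We do not need it, because (2.3) already confines the weights to $\mathcal P$.

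For a nonzero positive semidefinite $W$, measure the signal by

$$\kappa(W)=\big(\Delta^\top W\Delta/|W|_1\big)^{1/2}.$$

**Proposition 1.** *In the setting of Section 2.1, suppose Assumption 1 holds. Put $C=\{24+2M+\sqrt{8(M+1)}\}/\theta$. There is $\beta\in(0,1]$, depending only on $C_1,C_2$, with the following property. For every $t>0$, with probability at least $1-10p^2ne^{-\beta t}$,*

$$\kappa(W)\,|\hat k_0-k_0|\le C\sqrt{nt} \tag{3.1}$$

*holds simultaneously for all nonzero positive semidefinite $W$ and all maximizers in (2.2).*

Since the bound is simultaneous, data-dependent weights need no further argument. Condition (2.3) serves only to bound $\kappa(W)$ from below.

**Theorem 1.** *In the setting of Section 2, suppose Assumption 1 holds and $W$ satisfies (2.3). Put $\beta_1=\beta\{c_0r_0/(4C)\}^2$. Then, for every $\epsilon>0$,*

$$\mathbb P\Big\{\Big|\frac{\hat k_0}{k_0}-1\Big|\ge\epsilon\Big\}\le10p^2n\,e^{-\beta_1\epsilon^2\tau}. \tag{3.2}$$

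*In particular, the following statements hold.*

(a) *For every $\epsilon>0$ and any positive $c_2,\dots,c_5$, there is $c_1$, depending only on $\epsilon$, $c_4$ and $\beta_1$, such that*

$$\mathbb P\Big\{\Big|\frac{\hat k_0}{k_0}-1\Big|\ge\epsilon\Big\}\le c_1p^2n\Big[e^{-c_2\tau}+e^{-c_3\sqrt{n\tau}}+ne^{-c_4\sqrt\tau}+ne^{-c_5n\sqrt\tau}\Big].$$

(b) *If $\tau/\log(pn)\to\infty$ as $n\to\infty$, then $\hat k_0/k_0\to1$ in probability. This covers the case $p^2n^2=o(e^{c\sqrt\tau})$, whatever the constant $c>0$.*

Parts (a) and (b) contain Theorem 1 of Xu et al. Some dependence of the constants on $\epsilon$ is unavoidable; see Remark 3. The growth condition in (b) replaces the order $\log^2(pn)$ for $\tau$ by anything of larger order than $\log(pn)$. For a different estimator and polynomially growing $p$, Dette et al. (2022, Corollary 3.1) also allow a logarithmic threshold.

**Remark 2.** The adaptive weights (2.6) of Xu et al. take $\gamma$ to be the indicator of a selected set $J$, and $\delta$ to be supported on $J$ with Euclidean norm at most $1$. Hence $|W|_1\le2|J|$ and $\Delta^\top W\Delta\ge|J\cap\mathcal P|\,c_0^2\tau/n$. If $J$ is nonempty and at least half of it lies in $\mathcal P$, then $\kappa(W)\ge(c_0/2)\sqrt{\tau/n}$. On that event, Proposition 1 gives a useful bound even when the estimated signs are wrong. We make no claim about the probability of that event under their bootstrap choice of threshold.

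## 4. Conclusions

For independent sub-Gaussian observations with a change inside the search window, the consistency theorem of Xu et al. follows from entrywise concentration and a comparison of seminorms. The weights enter only through $\kappa(W)$. We do not claim that the rate in (3.1) is optimal. The argument treats the deleted diagonal as an error term, so it does not capture the benefit of that deletion for dense, very weak changes, which Wang and Shao (2020) study for mean vectors.

## Supplementary Material

### S1 Technical Lemmas

For $r=1,2$, let $\|\xi\|_{\psi_r}=\inf\{s>0:\mathbb Ee^{|\xi/s|^r}\le2\}$. We use the following textbook facts (Vershynin, 2018, Sections 2.5–2.8).

- A tail bound $C_1e^{-C_2x^2}$ bounds the $\psi_2$ norm in terms of $C_1$ and $C_2$.
- Centering increases either norm by at most an absolute factor.
- For any $\xi$ and $\zeta$, $\|\xi\zeta\|_{\psi_1}\le\|\xi\|_{\psi_2}\|\zeta\|_{\psi_2}$.
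- (Bernstein's inequality.) There is an absolute constant $b_0>0$ such that independent centered variables with $\|\xi_i\|_{\psi_1}\le L$ satisfy, for all $x>0$,

$$\mathbb P\Big(\Big|\sum_{i\le k}\xi_i\Big|>x\Big)\le2\exp\Big\{-b_0\min\Big(\frac{x^2}{kL^2},\frac xL\Big)\Big\}.$$

Set $Z_{i0}=1$, so that linear sums are a special case of sums of products.

**Lemma 1.** *Under Assumption 1 there is $\beta\in(0,1]$, depending only on $C_1,C_2$, such that for $1\le t\le n$ the following holds with probability at least $1-10p^2ne^{-\beta t}$:*

$$\max_{k\le n,\ 0\le a,b\le p}\Big|\sum_{i\le k}(Z_{ia}Z_{ib}-\mathbb EZ_{ia}Z_{ib})\Big|\le\sqrt{nt},\qquad \max_{i\le n,\ 1\le a\le p}Z_{ia}^2\le t. \tag{S1}$$

*Proof.* By the first three facts, the $\psi_2$ norms of the $Z_{ia}$ and the $\psi_1$ norms of the centered products are bounded in terms of $C_1,C_2$. For $x=\sqrt{nt}$ we have $x^2/k\ge t$ and $x\ge t$. So, for a suitable $\beta$, Bernstein's inequality shows that each partial sum violates its bound with probability at most $2e^{-\beta t}$. Markov's inequality gives the same bound for each event $\{Z_{ia}^2>t\}$. There are $(p+1)^2n+pn\le5p^2n$ events in all. ∎

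Let $A_k$ and $B_k$ be the averages of the $Y_i$ over $i\le k$ and $i>k$, respectively, and put $D_k=A_k-B_k$.

**Lemma 2.** *For positive semidefinite $W$ and $k\in\mathcal K$,*

$$T_W(k)=\|D_k\|_W^2-V_k,\qquad\text{where}\qquad 0\le V_k\le\frac2{(\theta n)^2}\sum_{i=1}^n\|Y_i\|_W^2.$$

*Proof.* We omit the subscript $W$. Expanding the inner product in (2.1) gives

$$T_W(k)=\frac1{(k)_2}\sum_{i\ne i'\le k}\langle Y_i,Y_{i'}\rangle+\frac1{(n-k)_2}\sum_{j\ne j'>k}\langle Y_j,Y_{j'}\rangle-2\langle A_k,B_k\rangle.$$

The first sum equals

$$k^2\|A_k\|^2-\sum_{i\le k}\|Y_i\|^2=(k)_2\|A_k\|^2-\sum_{i\le k}\|Y_i-A_k\|^2,$$

and likewise for the second. The identity therefore holds with

$$V_k=\frac1{(k)_2}\sum_{i\le k}\|Y_i-A_k\|^2+\frac1{(n-k)_2}\sum_{j>k}\|Y_j-B_k\|^2.$$

Centering at the average does not increase a sum of squares, and both denominators are at least $(\theta n)^2/2$. ∎

### S2 Proof of Proposition 1

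For $t<1$ the probability bound is vacuous. For $t>n$, (3.1) always holds, because $\kappa(W)\le\|\Delta\|_\infty\le2M\le C$. So let $1\le t\le n$, put $u=\sqrt{t/n}\in[1/n,1]$, and suppose that (S1) holds. The rest of the proof is deterministic.

Rescaling $W$ changes neither $\kappa=\kappa(W)$ nor the maximizers, so assume $|W|_1=1$. Then

$$\|\Delta\|_W=\kappa\qquad\text{and}\qquad\|x\|_W\le\|x\|_\infty\ \text{ for all }x.$$

**Step 1: the difference of means.** Taking $b=0$ in (S1) gives $|\sum_{i\le k}Z_{ia}|\le nu$ and $|\bar Z_a|\le u$. For $h=(a,b)$ and $k\le n$, it follows that

$$\Big|\sum_{i\le k}(Y_{ih}-Z_{ia}Z_{ib})\Big|=\Big|k\bar Z_a\bar Z_b-\bar Z_a\sum_{i\le k}Z_{ib}-\bar Z_b\sum_{i\le k}Z_{ia}\Big|\le3nu^2\le3nu.$$

By (S1) again, each partial sum $\sum_{i\le k}Y_i$ is within $4nu$ of $\sum_{i\le k}\operatorname{vech}\operatorname{Var}(Z_i)$ in the maximum norm. Replacing each $Y_i$ by $\operatorname{vech}\operatorname{Var}(Z_i)$ turns $D_k$ into $\rho_k\Delta$, where

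$$\rho_k=\frac{n-k_0}{n-k}\ \text{ for }k\le k_0,\qquad \rho_k=\frac{k_0}k\ \text{ for }k\ge k_0.$$

Thus, for $k\in\mathcal K$,

$$\|D_k-\rho_k\Delta\|_W\le\frac{4nu}k+\frac{8nu}{n-k}\le\frac{12u}\theta,\qquad \frac{|k-k_0|}n\le1-\rho_k\le\frac{|k-k_0|}{\theta n}. \tag{S2}$$

**Step 2: the correction.** By (S1), $\dot X_{ia}^2\le4t$ and $\sum_i\dot X_{ib}^2\le\sum_iZ_{ib}^2\le(M+1)n$. Hence $\sum_iY_{ih}^2\le4(M+1)nt$ for every $h$. By the Cauchy–Schwarz inequality and $|W|_1=1$,

$$\sum_i\|Y_i\|_W^2=\sum_{g,h}W_{gh}\sum_iY_{ig}Y_{ih}\le4(M+1)nt.$$

Lemma 2 now gives

$$\sqrt{V_k}\le\sqrt{8(M+1)}\;u/\theta\qquad(k\in\mathcal K). \tag{S3}$$

**Step 3: comparison.** Since $\alpha_1\le r_0\le\alpha_2$ and $\mathcal K$ is nonempty, there is $k_*\in\mathcal K$ equal to $k_0$ or $k_0+1$. By Lemma 2 and the definition of $\hat k_0$,

$$\|D_{k_*}\|_W^2-V_{k_*}=T_W(k_*)\le T_W(\hat k_0)\le\|D_{\hat k_0}\|_W^2.$$

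So $\|D_{k_*}\|_W\le\|D_{\hat k_0}\|_W+\sqrt{V_{k_*}}$. The triangle inequality, with (S2) and (S3), yields

$$(\rho_{k_*}-\rho_{\hat k_0})\,\kappa\le\{24+\sqrt{8(M+1)}\}\,u/\theta.$$

Also $(1-\rho_{k_*})\kappa\le2M/(\theta n)\le2Mu/\theta$. Adding these two inequalities and using (S2), we obtain

$$\kappa\,|\hat k_0-k_0|/n\le(1-\rho_{\hat k_0})\,\kappa\le Cu,$$

which is (3.1). Lemma 1 supplies the probability bound. ∎

### S3 Proof of Theorem 1

Under (2.3), $W$ is nonzero and positive semidefinite, and

$$\Delta^\top W\Delta=\sum_h\gamma_h\Delta_h^2+\Big(\sum_h|\delta_h||\Delta_h|\Big)^2\ge\frac{c_0^2\tau}n\Big\{\sum_h\gamma_h+\Big(\sum_h|\delta_h|\Big)^2\Big\}=\frac{c_0^2\tau}n|W|_1.$$

Thus $\kappa(W)\ge c_0\sqrt{\tau/n}$. Since $k_0\ge k_*-1\ge1$, we have $k_0=\lfloor r_0n\rfloor\ge r_0n/2$. Apply Proposition 1 with $t=\{c_0r_0\epsilon/(4C)\}^2\tau$. Outside an event of probability at most $10p^2ne^{-\beta_1\epsilon^2\tau}$,

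$$|\hat k_0-k_0|\le\epsilon r_0n/4<\epsilon k_0.$$

This proves (3.2).

For (a), use $\beta_1\epsilon^2\tau\ge c_4\sqrt\tau-c_4^2/(4\beta_1\epsilon^2)$ and take $c_1=10\exp\{c_4^2/(4\beta_1\epsilon^2)\}$. The third term in the bracket then suffices by itself.

For (b), the right side of (3.2) tends to zero when $\tau/\log(pn)\to\infty$. If $p^2n^2=o(e^{c\sqrt\tau})$, then eventually $\tau\ge4c^{-2}\log^2(pn)$, so that condition holds. ∎

**Remark 3.** The bound in (a) cannot hold with all constants independent of $\epsilon$. Take Gaussian data with $p=1$, fixed variances $\Sigma_1>\Sigma_2>0$, $\alpha_1<r_0<\alpha_2$, $\gamma=\delta=1$ and $\tau=n\Delta^2/c_0^2$. Such a bound, with $\epsilon=1/n$, would give $\mathbb P(\hat k_0\ne k_0)\to0$. However,

$$D_{k+1}-D_k=\frac{Y_{k+1}-A_k}{k+1}+\frac{Y_{k+1}-B_k}{n-k-1},$$

and by the law of large numbers $nV_{k_0}$ and $nV_{k_0+1}$ have the same limit in probability. By Lemma 2, $n\{T_W(k_0+1)-T_W(k_0)\}$ therefore converges in distribution to

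$$4\Delta\Big\{\frac{\zeta^2-\Sigma_1}{r_0}+\frac{\zeta^2-\Sigma_2}{1-r_0}\Big\},\qquad\zeta\sim N(0,\Sigma_2).$$

This limit is positive with positive probability, so $\mathbb P(\hat k_0\ne k_0)$ does not tend to zero.

## References

Aue, A., S. Hörmann, L. Horváth, and M. Reimherr (2009). Break detection in the covariance structure of multivariate time series models. *The Annals of Statistics 37*(6B), 4046–4087.

Bai, Z. and H. Saranadasa (1996). Effect of high dimension: by an example of a two sample problem. *Statistica Sinica 6*(2), 311–329.

Ben Hariz, S., J. J. Wylie, and Q. Zhang (2007). Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences. *The Annals of Statistics 35*(4), 1802–1826. Numbering follows arXiv:0710.4217.

Chen, S. X. and Y.-L. Qin (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *The Annals of Statistics 38*(2), 808–835.

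Dette, H., G. Pan, and Q. Yang (2022). Estimating a change point in a sequence of very high-dimensional covariance matrices. *Journal of the American Statistical Association 117*(537), 444–454. Numbering follows arXiv:1807.10797.

Dümbgen, L. (1991). The asymptotic behavior of some nonparametric change-point estimators. *The Annals of Statistics 19*(3), 1471–1495.

Fryzlewicz, P. (2014). Wild binary segmentation for multiple change-point detection. *The Annals of Statistics 42*(6), 2243–2281.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika 41*(1-2), 100–115.

Vershynin, R. (2018). *High-Dimensional Probability: An Introduction with Applications in Data Science*. Cambridge University Press.

Wang, D., Y. Yu, and A. Rinaldo (2021). Optimal covariance change point localization in high dimensions. *Bernoulli 27*(1), 554–575.

Wang, R. and X. Shao (2020). Dating the break in high-dimensional data. arXiv:2002.04115.

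Xu, C., L. Shu, Y. Chen, and Q. Yang (in press). A data-adaptive integrated approach to covariance change point detection in high-dimensional settings. *Statistica Sinica*. DOI: 10.5705/ss.202025.0327.
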